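# Optimal Dimension-Free Bounds for Low-Precision Training of Networks with Noisy Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision training is used mainly for large neural networks, so it matters whether the precision it needs grows with the network. The known dimension-free bounds for SGD with rounded weights require smooth losses and gradients of bounded $\ell_1$ norm, which excludes wide dense layers. We prove a bound for any architecture, loss and optimizer that reads its rounded weight matrices only through matrix–vector products. We assume that each product carries Gaussian noise of relative size $\nu$, that entrywise step sizes have the feature-learning scale, and that the initial weights are representable.

We compare the law of an entire training run with stochastically rounded weights to that of the same noisy run with exact weights. If each matrix takes part in $T$ products, the normalized total step size is $\tau$, and the grid spacing $\delta$ is at most $\nu/(6\sqrt T)$, then the total variation distance is $\mathcal O(\delta\tau T/\nu^2)$ at every width. No convexity, smoothness or stability is needed.

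This order is optimal. For products with delocalized vectors, the best worst-case KL divergence of any rule that rounds to a uniform grid at each update tends to exactly $(\delta\tau T/\nu^2)^2/4$ as the width grows, even if the rule keeps master weights. Plain stochastic rounding attains this value.

## 1 Introduction

Storing weights in few bits reduces the memory and energy spent on training. The simplest way to do so is to round the weights at random after every update and keep no high-precision copy (Gupta et al., 2015). The savings matter most for the largest models, so we would like to know whether larger models need more bits.

Li et al. (2017) bounded the resulting error by a term that grows as $\sqrt d$, where $d$ is the number of parameters. Li and De Sa (2019) removed the explicit dependence on $d$. For a smooth, $\mu$-strongly convex objective and a grid of spacing $\delta$, their bound on the expected objective gap approaches

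$$\frac{\delta\sigma_1}{2}+\frac{\delta^2L_1^2}{4\mu}\tag{1}$$

for long runs with small steps. Here $\sigma_1$ bounds the expected $\ell_1$ norm of the stochastic gradients at the optimum, and $L_1$ is their Lipschitz constant from $\ell_2$ to $\ell_1$.

Deep learning motivates that result, but lies outside it. Network losses are not convex and often not smooth, and for a dense gradient the $\ell_1$ norm contains the factor $\sqrt d$ again. Comparing trajectories directly is also difficult, because unstable training can amplify a rounding error exponentially.

We compare *distributions* of training runs instead. We place a small Gaussian noise in each matrix–vector product, in both the low-precision and the full-precision run, and ask how well anyone who sees every activation, gradient and loss can tell the two apart. With step sizes of the feature-learning scale and representable initial weights, the answer is governed by

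$$\Delta=\frac{\delta\,\tau\,T}{\nu^2},\tag{2}$$

where $\tau$ is the normalized total step size, $T$ is the number of products per matrix, and $\nu$ is the noise level. Table 1 gives the sharp constants. Within this model, our contributions are as follows.

- We bound the KL divergence between the two runs uniformly in the width, with no assumption on the nonlinearities, loss or data. The number of bits needed for a small total variation distance is independent of the width and logarithmic in $T$. Depth enters only through $\tau$.
- We show that at any fixed precision, with $\tau$ and $T$ bounded and overflow excluded, events of vanishing probability in full precision have vanishing probability in low precision. With a small weight decay, this includes one-bit weights.
- For delocalized vectors and a uniform grid, we find the exact large-width minimax divergence over all rounding schemes. Bias, correlated rounding, error feedback and master weights cannot improve on stochastic rounding in the worst case, unless the weights are also rounded anew between updates.

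**Table 1:** Large-width limit of the worst-case KL divergence from full-precision training, on the grid $\delta\mathbb Z$, under Assumptions 1–3 and for delocalized vectors (Theorem 2).

| Rounding scheme | Divergence | Largest $\delta$ with divergence at most $\epsilon^2$ |
|---|---|---|
| Stochastic rounding, no master weights | $\Delta^2/4$ | $2\epsilon\nu^2/(\tau T)$ |
| Best scheme that rounds at updates | $\Delta^2/4$ | $2\epsilon\nu^2/(\tau T)$ |
| Best scheme that may round before every product | $\Delta^2/(4T)$ | $2\epsilon\nu^2/(\tau\sqrt T)$ |

## 2 Related Work

Earlier work falls into two groups. The first proves optimization guarantees for low-precision algorithms (Li et al., 2017; De Sa et al., 2018; Li and De Sa, 2019). The closest to ours is the last of these, whose variance inequality (3) is our starting point. More recently, Nikdan et al. (2026) removed master weights by feeding rounding errors into the momentum. Their guarantee is for smooth losses, with a floor proportional to the total rounding variance. Wang and Mahoney (2026) obtained matching upper and lower bounds for a linear model with rounded features. Algorithm-independent lower bounds are known for compressed gradients (Kim, 2026) and for working memory in mean estimation (Wu et al., 2026).

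The second group studies wide networks and random matrix iterations. We take our step size scaling from the maximal update parametrization (Yang and Hu, 2021; Yang et al., 2022; 2024). Universality theorems show that the distribution of the *initial* matrix has little effect, for a fixed number of steps (Golikov and Yang, 2022) or a polylogarithmic number of steps with regular nonlinearities (Han, 2024). Our errors are created throughout training and depend on its history. We know of no earlier width-independent bound on the divergence between rounded and exact training, or of a matching lower bound over all rounding schemes.

Our tools are classical. Comparing noisy dynamics by a change of measure is standard for Langevin algorithms (Dalalyan, 2017; Raginsky et al., 2017). We use the likelihood formula of Kailath (1969) and Duncan (1970), in which only the *posterior mean* of the perturbation appears. We estimate that mean by a leave-one-out argument and control posterior variances through third moments, as in stochastic localization (Eldan, 2013). Our lower bound uses the $\chi^2$ test for a signal of unknown direction (Ingster and Suslina, 2003).

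## 3 Dimension-Free Bounds for Networks

A *format* is a locally finite set $D\subset\mathbb R$ whose adjacent points are at most $\delta$ apart. The points need not be evenly spaced. Stochastic rounding $Q$ sends a number $w$ in the range of $D$ to one of its two neighbors, with $\mathbf E[Q(w)]=w$. If the neighbors are $a\le w\le b$, the variance is $(w-a)(b-w)$. Hence, as Li and De Sa (2019) observed,

$$\mathbf E\big[(Q(w)-w)^2\big]\le\delta\,|w-z|\qquad\text{for every }z\in D.\tag{3}$$

Entries of a matrix are rounded independently.

The network has weight matrices $W^1,\dots,W^L$, each with at most $n$ rows and at most $n$ columns. We think of the stored entries as having order one, so that a layer applies $W/\sqrt n$.

**Definition 1.** *A training program draws a random seed $\omega$, which determines initial weights with entries in $D$. It then executes a fixed finite list of operations. Each operation addresses a specified matrix $W$ and has one of two types.*

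*In a **product**, the program chooses a vector $x$ and receives*

$$y=Wx+\nu\|x\|_2\,z\qquad\text{or}\qquad y=W^\top x+\nu\|x\|_2\,z,$$

*where $z$ is a fresh standard Gaussian vector.*

*In an **update**, which has a prescribed weight decay $\lambda\in[0,1]$, the program chooses a matrix $U$. The full-precision and low-precision runs respectively set*

$$W\leftarrow(1-\lambda)W+U,\qquad\qquad W\leftarrow Q\big((1-\lambda)W+U\big).$$

*Each $x$ and $U$ may be any measurable function of $\omega$ and the earlier answers $y$.*

The *transcript* consists of $\omega$ and all the answers. We write $P$ for its law in low precision and $P^*$ for its law in full precision. The seed includes the data, so the transcript determines all activations, gradients and losses, including those of any test examples evaluated in the run. The stored matrices themselves are not part of it.

Backpropagation through fully connected, convolutional, recurrent and attention layers has this form. Appendix A gives an example. Optimizer state, biases, and any layers not among the $W^\ell$ belong to the program and are treated identically in the two runs. So is any rounding of activations.

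**Assumption 1.** *We have $\nu>0$, and each matrix takes part in at most $T$ products, where $T\ge1$.*

The noise has the same law as perturbing every weight by an independent $\mathcal N(0,\nu^2)$ for the duration of one product (Kingma et al., 2015). Some noise is needed for any result of our kind, since an exact product with a coordinate vector reveals whether a column lies on the grid. Note that $T$ counts vectors, so it grows with both the batch size and the number of steps.

**Assumption 2.** *Each update has a prescribed number $\alpha$ such that*

$$\max_{i,j}|U_{ij}|+\lambda R\le\alpha/\sqrt n,$$

*where $R=\sup_{z\in D}|z|$, and $\lambda R$ means $0$ if $\lambda=0$. If $\tau_\ell$ is the sum of $\alpha$ over the updates of $W^\ell$, then $\sum_\ell\tau_\ell^2\le\tau^2$.*

Entries of $W/\sqrt n$ thus move by at most $\alpha/n$ per update before rounding. This is the scale at which hidden layers learn features (Yang and Hu, 2021; Yang et al., 2022). With learning rates of this scale, the bound on $U$ is automatic for sign updates and entrywise clipped updates. It also holds, up to a constant, for Adam with $\beta_1^2<\beta_2$. The residual network scaling of Yang et al. (2024) has $\tau_\ell\propto L^{-1/2}$, which makes $\tau$ independent of depth.

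**Assumption 3.** *Either $D$ is unbounded in both directions and every $\lambda$ is zero, or $R<\infty$, $\pm R\in D$, and every update has $\max_{i,j}|U_{ij}|\le\lambda R$.*

This excludes overflow. Corollary 1 below treats finite formats without weight decay.

Finally, a program is *$\phi$-flat* if $\|x\|_\infty\le\phi\|x\|_2$ in every product. Every program is $1$-flat. We call the vectors *delocalized* when $\phi\to0$ as $n\to\infty$.

To see why the width should disappear, consider one matrix. By (3), each entry accumulates rounding variance at most $v=\delta\tau/\sqrt n$. For a fixed unit vector $x$, the error in $Wx$ can have squared norm about $nv=\delta\tau\sqrt n$. A change of measure that treats this error as known therefore gives a bound growing as $\sqrt n$. However, the direction of the error is unknown, and the squared norm of the Gaussian noise already fluctuates by about $\nu^2\sqrt n$. The two effects have the same order.

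The difficulty is that $x$ is not fixed. Rounding errors persist, and the program can use its answers to search for them and amplify them. Our main theorem controls every such strategy.

**Theorem 1.** *Suppose that a $\phi$-flat program satisfies Assumptions 1–3, and let $\Delta$ be as in (2). For every $\theta\ge6\phi\delta\sqrt T/\nu$,*

$$\sqrt{\mathrm{KL}(P\,\|\,P^*)}\;\le\;\frac\Delta2\Big(1+\sqrt2\,\theta e^{\theta^2}\Big)+\frac{C_0\,e^{\theta^2}\phi^5\Delta^3}{\theta^3\sqrt n},\qquad C_0=2(6e)^3 .$$

The bound holds at every width and depth, and it decreases with $n$. Taking $\phi=1$ places no restriction on the vectors and gives a bound on the number of bits.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold with no weight decay, and that the initial weights have magnitude at most $R_0$. Put $R_1=R_0+\tau/\sqrt n+\nu$. Use a finite format whose range contains $[-R_1,R_1]$ and whose gaps meeting that interval have length at most $\delta\le\nu/(6\sqrt T)$. Then, however overflow is handled,*

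$$\mathrm{TV}(P,P^*)\le C\,\frac{\delta\tau T}{\nu^2}$$

*for a universal constant $C$. If the bound on the updates in Assumption 2 holds only with probability $1-p$ in the full-precision run, the conclusion holds with $p$ added to the right side.*

For fixed-point arithmetic and representable initial weights, total variation distance $\epsilon$ is therefore reached with

$$b=\log_2\mathcal O\!\left(R_1\Big(\frac{\tau T}{\nu^2\epsilon}+\frac{\sqrt T}{\nu}\Big)\right)$$

bits per weight. Every guarantee about the transcript of the full-precision run then holds in low precision, with failure probability larger by at most $\epsilon$. Logarithmic and floating-point formats are covered through their largest gap meeting $[-R_1,R_1]$.

Theorem 1 is also informative when the precision is too coarse to make the divergence small.

**Corollary 2.** *Fix $\delta$ and $\nu$. Consider programs satisfying Assumptions 1–3, with $n\to\infty$ and arbitrary depths, and let $E_n$ be sets of transcripts. Then $P(E_n)\to0$ in each of the following cases.*

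*(a) The parameters $\tau$ and $T$ are bounded, and $P^*(E_n)\to0$.*

*(b) The programs are $\mathcal O(n^{-1/2})$-flat, $T=\mathcal O(n)$, $\tau T=o(\sqrt n)$, and $P^*(E_n)\le e^{-cn}$ for a constant $c>0$.*

In case (a), any statistic of the transcript that converges in probability to a constant in full precision has the same limit in low precision. This applies to **one-bit weights**: take $D=\{-1,1\}$, $\lambda=\alpha/(2\sqrt n)$ and $|U_{ij}|\le\lambda$. The weight decay, which both runs share, totals at most $\tau/(2\sqrt n)$ per matrix.

## 4 Other Rounding Schemes

Stochastic rounding keeps no state and treats each entry separately. We now ask how much a more elaborate method could gain on the same grid.

**Definition 2.** *A rounding scheme is a randomized rule that, at each update, chooses the new stored matrix with entries in $\delta\mathbb Z$. It has unlimited memory and may know the program. It sees the initial weights, the current update, and all earlier operations and answers, but not the seed. A re-rounding scheme may also choose a new stored matrix before each product, without seeing that product's vector.*

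This includes deterministic rounding, correlated rounding, error feedback, and rounding from exact master weights. We now write $P$ for the law of the transcript under the chosen scheme.

**Theorem 2.** *Fix $\delta,\tau,\nu>0$, an integer $T\ge1$, and a sequence $\phi_n\to0$ with $\phi_n\ge n^{-1/2}$. Let $\mathcal C_n$ be the class of $\phi_n$-flat programs of any depth that satisfy Assumptions 1–3 with $D=\delta\mathbb Z$.*

*(a) With the infimum over rounding schemes,*

$$\lim_{n\to\infty}\ \inf\ \sup_{\mathcal C_n}\ \mathrm{KL}(P\,\|\,P^*)=\frac{\Delta^2}{4},$$

*and stochastic rounding attains this limit. Moreover, for a universal constant $c>0$,*

$$\liminf_{n\to\infty}\ \inf\ \sup_{\mathcal C_n}\ \mathrm{TV}(P,P^*)\ge c\min\{1,\Delta\}.$$

*(b) With the infimum over re-rounding schemes, the limit of the KL divergence is $\Delta^2/(4T)$. It is attained by stochastically rounding exact master weights afresh for each product.*

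Part (a) shows that the order in Corollary 1 cannot be improved. It also identifies the feature-learning step size as the critical one. With the other parameters fixed, the divergence vanishes if $\tau\to0$ as $n\to\infty$, by Theorem 1. If $\tau\to\infty$, the worst-case divergence is unbounded for every scheme, since the classes $\mathcal C_n$ increase with $\tau$.

Part (b) shows that master weights, combined with fresh rounding for every product, permit a grid coarser by a factor $\sqrt T$. That is a saving of $\frac12\log_2T$ bits. These are worst-case statements. On a particular run whose updates largely cancel, master weights can help more.

## 5 Conclusion

For networks with noisy products, representable initial weights and feature-learning step sizes, the precision needed to reproduce full-precision training does not grow with the width. For delocalized vectors on a uniform grid, stochastic rounding is asymptotically minimax optimal among all schemes that round at updates.

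Our comparison is with a noisy full-precision run, and we make no claim about noiseless training. The bound also protects every statistic of the run against the worst program, so it can ask for many more bits than a single loss value needs. Bounds that exploit cancellation between updates, or diversity among the input vectors, are a natural next step.

## A Algorithms

The following training program illustrates Definition 1. Here $\mathrm{prod}$ is the noisy product, and $\psi$ is any nonlinearity with a chosen derivative $\psi'$.

**Algorithm 1: Low-precision sign descent for a residual network.** Repeat $K$ times:

1. Sample an example and compute its embedding $h^0$.
2. For $\ell=1,\dots,L$, set $p^\ell=\mathrm{prod}(W^\ell,h^{\ell-1})/\sqrt n$ and $h^\ell=h^{\ell-1}+\psi(p^\ell)/\sqrt L$.
3. Let $g^L$ be the gradient of the loss with respect to $h^L$.
4. For $\ell=L,\dots,1$, set $q^\ell=\psi'(p^\ell)\odot g^\ell/\sqrt L$ and $g^{\ell-1}=g^\ell+\mathrm{prod}((W^\ell)^\top,q^\ell)/\sqrt n$.
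5. For each $\ell$, set $W^\ell\leftarrow Q\big(W^\ell-\alpha_0(nL)^{-1/2}\,\mathrm{sign}(q^\ell(h^{\ell-1})^\top)\big)$.

This program has $T=2K$ and $\tau=\alpha_0K$. Thus $\Delta=2\delta\alpha_0K^2/\nu^2$ for all $n$ and $L$.

## B Proofs of the Theorems

We first set up notation and give three lemmas. Until the proof of Theorem 1 is complete, its hypotheses are in force and all expectations refer to the low-precision run.

For each matrix, let $M$ be the result of applying the run's updates to the initial weights *without* rounding. It is a function of the transcript so far. Put $X=W-M$. Initially $X=0$, and an update changes it by

$$X\leftarrow(1-\lambda)X+\xi,\tag{4}$$

where $\xi$ is the new rounding error. Apply (3) with $z$ equal to the old weight. Conditionally on the entire past, each entry of $\xi$ has mean zero, magnitude at most $\delta$, and variance at most $\delta\alpha/\sqrt n$. For an entry of $W^\ell$, these variance bounds sum to

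$$v_\ell=\delta\tau_\ell/\sqrt n .$$

**Lemma 1.** *Fix an entry of $W^\ell$, put $v=v_\ell$, and let $X_*$ be the largest magnitude of its error during the run. For $r\ge6\delta$,*

$$\Pr[X_*\ge r]\le2\Big(\frac{6ev}{r^2}\Big)^6,\qquad \mathbf E\big[X_*^6\,\mathbf 1\{X_*>r\}\big]\le\frac{C_0^2v^6}{r^6}.$$

*Proof.* For the first claim we may assume $0<6v<r^2$, since it is trivial otherwise. Let $c=r/6\ge\delta$ and $\beta>0$. If $\xi$ has mean zero, magnitude at most $c$ and variance at most $s$, expanding the exponential gives

$$\mathbf E[e^{\pm\beta\xi}]\le1+\frac{s}{c^2}\big(e^{\beta c}-1-\beta c\big)\le\exp\big(se^{\beta c}/c^2\big).$$

Also $\cosh(\beta(1-\lambda)X)\le\cosh(\beta X)$. By (4), $\cosh(\beta X)$ divided by the product of these exponential factors is a nonnegative supermartingale starting at $1$. The maximal inequality gives

$$\Pr[X_*\ge r]\le2\exp\big(-\beta r+ve^{\beta c}/c^2\big).$$

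Choosing $e^{\beta c}=r^2/(6v)$ proves the first claim. Using that claim at every level $t\ge r$, the expectation in the second claim is

$$r^6\Pr[X_*>r]+\int_r^\infty6t^5\Pr[X_*>t]\,dt\le\frac{4(6ev)^6}{r^6}.\qquad\square$$

The next lemma collects standard results of filtering theory (Kailath, 1969; Duncan, 1970; Liptser and Shiryaev, 2001, Chapters 7–9).

**Lemma 2.** *Let $\Xi$ take finitely many values, let $h=h(\Xi)\in\mathbb R^n$, and let $Y_s=sh+B_s$ for $s\in[0,1]$, where $B$ is an independent standard Brownian motion. Write $\pi_s$ and $\mathrm{Cov}_s$ for conditional expectation and covariance given $Y_{[0,s]}$.*

*(i) The process $\bar B_s=Y_s-\int_0^s\pi_t(h)\,dt$ is a Brownian motion in the filtration of $Y$. For each function $g$ of $\Xi$, we have $d\pi_s(g)=\mathrm{Cov}_s(g,h)\cdot d\bar B_s$.*

*(ii) The KL divergence of the law of $Y$ from that of $B$ is $\frac12\mathbf E\int_0^1\|\pi_s(h)\|_2^2\,ds$.*

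To use this lemma, we embed the run in continuous time. The $k$-th product occupies the interval $(k-1,k]$, and updates take place between intervals. Let $X_s$ denote the errors at time $s$.

During a product with vector $x$, let $A_s$ be the linear map that sends the addressed matrix $X$ to $Xx/(\nu\|x\|_2)$, or to $X^\top x/(\nu\|x\|_2)$ for a transposed product. Pad the result with zeros to length $n$, and take $A_s=0$ if $x=0$. Define

$$dY_s=A_sX_s\,ds+dB_s .$$

After dropping the padding, we return the answer $Mx+\nu\|x\|_2(Y_k-Y_{k-1})$, or its transposed analogue. This has the law required by Definition 1. The full-precision transcript is obtained from $(\omega,Y)$ by the same recursion, with $Y=B$.

Let $\mathcal Y_s$ be generated by $\omega$ and $Y_{[0,s]}$. Given $\mathcal Y_{k-1}$, all earlier updates are known, so the errors during product $k$ take finitely many values. Data processing, the chain rule, and Lemma 2(ii) give

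$$\mathrm{KL}(P\,\|\,P^*)\le\frac12\,\mathbf E\int\big\|A_s\,\mathbf E[X_s\mid\mathcal Y_s]\big\|_2^2\,ds.\tag{5}$$

We bound the posterior mean one entry at a time. For entry $(i,j)$ of $W^\ell$, let $a_s\in\mathbb R^n$ be the coefficient of that entry in $A_s$, and put

$$\rho_s=\int_0^s\|a_t\|_2^2\,dt.$$

This random quantity measures how closely the program has examined the entry. During a product with $W^\ell$, the integrand is $x_j^2/(\nu^2\|x\|_2^2)$, or $x_i^2/(\nu^2\|x\|_2^2)$ in the transposed case. At other times it is zero. Let $t_\ell(s)\le T$ be the time spent on products with $W^\ell$ up to time $s$, which is deterministic. Then, on every run,

$$\rho_s\le\bar\rho:=\frac{\phi^2T}{\nu^2},\qquad\qquad\sum_{i,j}\rho_s^{(\ell,i,j)}\le\frac{n\,t_\ell(s)}{\nu^2}.\tag{6}$$

**Lemma 3.** *Fix an entry of $W^\ell$, write $X_s$ for its error, and put $v=v_\ell$. For $\theta\ge6\delta\sqrt{\bar\rho}$,*

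$$\Big(\mathbf E\big[\mathbf E[X_s\mid\mathcal Y_s]^2\big]\Big)^{1/2}\le\big(1+\sqrt2\,\theta e^{\theta^2}\big)\,v\sqrt{\mathbf E[\rho_s]}+\frac{\sqrt2\,C_0e^{\theta^2}v^3\bar\rho^{5/2}}{\theta^3}.$$

The error itself can have root mean square $\sqrt v$. The lemma says that the part the program can predict has order only $v$.

*Proof.* **Step 1: Reveal the other entries.** Realize the rounding with independent uniform variables, one for each entry and update. Let $\mathcal G_s$ be generated by $\mathcal Y_s$ and all the uniform variables of all *other* entries of all matrices. Write $\pi_s$ for conditional expectation given $\mathcal G_s$, and put

$$\hat X_s=\pi_s(X_s),\qquad V_s=\pi_s(X_s^2).$$

By Jensen's inequality it suffices to bound $\mathbf E[\hat X_s^2]$.

Each entry is determined by its initial value, its own uniform variables, and the updates. Hence all other errors during product $k$ are $\mathcal G_{k-1}$-measurable, as is $a_s$. After subtracting their contribution, the observation is $a_sX_s\,ds+dB_s$. Applying Lemma 2(i) conditionally on $\mathcal G_{k-1}$ gives

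$$d\hat X_s=(V_s-\hat X_s^2)\,a_s\cdot d\bar B_s,\qquad dV_s=dN_s:=\mathrm{Cov}_s(X_s^2,X_s)\,a_s\cdot d\bar B_s .$$

Start $N$ at zero and continue it across the intervals. The error is bounded by $\delta$ times the number of updates, so all stochastic integrals in this proof are square-integrable martingales.

At an update, the entry's new uniform variable is independent of $\mathcal G_s$ and of its previous error, jointly. By (4), $\hat X$ is multiplied by $1-\lambda$, and $V$ increases by at most $\delta\alpha/\sqrt n$. Consequently

$$\mathbf E[\hat X_s^2]\le\mathbf E\int_0^sV_t^2\,d\rho_t,\qquad\qquad0\le V_t\le v+N_t.\tag{7}$$

**Step 2: Bound the fluctuation of $V$.** Let $r=\theta/\sqrt{\bar\rho}\ge6\delta$. Write $I=\mathbf 1\{|X_t|>r\}$ and $H_t=\pi_t(X_t^6I)$. By Cauchy–Schwarz,

$$\mathrm{Cov}_t(X_t^2,X_t)^2\le V_t\,\pi_t(X_t^4)\le r^2V_t^2+\big(r^2+\pi_t(X_t^2I)\big)\,\pi_t(X_t^4I)\le r^2V_t^2+2H_t.$$

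The last step uses $r^2\pi_t(X_t^4I)\le H_t$, together with $\pi_t(X_t^2I)\le H_t^{1/3}$ and $\pi_t(X_t^4I)\le H_t^{2/3}$. Combining this with (7),

$$d\langle N\rangle_t\le\big(2r^2v^2+2r^2N_t^2+2H_t\big)\,d\rho_t .$$

Itô's formula for $N_t^2e^{-2r^2\rho_t}$ cancels the middle term and yields

$$\mathbf E\big[N_s^2e^{-2r^2\rho_s}\big]\le2r^2v^2\,\mathbf E[\rho_s]+2\,\mathbf E\int_0^sH_t\,d\rho_t.$$

Put $m=\mathbf E[X_*^6\mathbf 1\{X_*>r\}]$. Since $a_t$ is $\mathcal G_t$-measurable,

$$\mathbf E\int_0^sH_t\,d\rho_t=\mathbf E\int_0^sX_t^6\,\mathbf 1\{|X_t|>r\}\,d\rho_t\le\bar\rho\,m.$$

As $r^2\rho_s\le\theta^2$, we conclude that

$$\mathbf E[N_s^2]\le2e^{2\theta^2}\big(r^2v^2\,\mathbf E[\rho_s]+\bar\rho\,m\big).\tag{8}$$

**Step 3: Combine the estimates.** For $t\le s$ we have $N_t^2\le\mathbf E[N_s^2\mid\mathcal G_t]$. Therefore

$$\mathbf E\int_0^sN_t^2\,d\rho_t\le\mathbf E[N_s^2\rho_s]\le\bar\rho\,\mathbf E[N_s^2].$$

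Minkowski's inequality in (7), followed by (8), now gives

$$\sqrt{\mathbf E[\hat X_s^2]}\le v\sqrt{\mathbf E[\rho_s]}+\sqrt{\bar\rho\,\mathbf E[N_s^2]}\le\big(1+\sqrt2\,\theta e^{\theta^2}\big)v\sqrt{\mathbf E[\rho_s]}+\sqrt2\,e^{\theta^2}\bar\rho\sqrt m .$$

By Lemma 1, $\sqrt m\le C_0v^3\bar\rho^{3/2}/\theta^3$. This proves the lemma. $\square$

We can now prove the main results.

**Proof of Theorem 1.** The condition on $\theta$ is exactly that of Lemma 3. The map $A_s$ has norm at most $1/\nu$ with respect to the Frobenius norm of the addressed matrix. Thus (5) gives

$$\mathrm{KL}(P\,\|\,P^*)\le\frac1{2\nu^2}\sum_\ell\int\sum_{i,j}\mathbf E\Big[\mathbf E\big[X_s^{(\ell,i,j)}\mid\mathcal Y_s\big]^2\Big]\,dt_\ell(s).$$

Insert Lemma 3 and apply Minkowski's inequality over $(\ell,s,i,j)$. By (6), the first term of that lemma contributes to $\sqrt{\mathrm{KL}}$ at most $1+\sqrt2\,\theta e^{\theta^2}$ times

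$$\Big(\frac1{2\nu^2}\sum_\ell v_\ell^2\int_0^T\frac{nt}{\nu^2}\,dt\Big)^{1/2}=\frac{T}{2\nu^2}\Big(\sum_\ell nv_\ell^2\Big)^{1/2}\le\frac\Delta2 .$$

The width cancels here because $nv_\ell^2=\delta^2\tau_\ell^2$.

Each matrix has at most $n^2$ entries, so the second term contributes at most

$$\frac{C_0e^{\theta^2}\bar\rho^{5/2}}{\theta^3}\Big(\frac{Tn^2}{\nu^2}\sum_\ell v_\ell^6\Big)^{1/2}\le\frac{C_0e^{\theta^2}\phi^5\Delta^3}{\theta^3\sqrt n},$$

where we used $\sum_\ell\tau_\ell^6\le\tau^6$. $\square$

**Proof of Corollary 1.** We may assume $\Delta\le1$. Keep the gaps of the format that meet $[-R_1,R_1]$, and extend them in both directions by gaps of length $\delta$. For this unbounded format, Theorem 1 with $\phi=\theta=1$ and Pinsker's inequality give total variation distance $\mathcal O(\Delta)$.

Couple the low-precision runs on the two formats. They agree until an argument of $Q$ leaves $[-R_1,R_1]$. Each argument is an entry of the updated $M$, of magnitude at most $R_0+\tau/\sqrt n$, plus that entry's previous error. Apply Lemma 1 with $r=\nu/\sqrt T\le\nu$. The runs disagree with probability at most

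$$\sum_\ell2n^2\big(6e\,v_\ell T/\nu^2\big)^6\le2(6e\Delta)^6/n=\mathcal O(\Delta).$$

For the last claim, modify the program by replacing each update that violates its bound with $U=0$. Let $\tilde P$ and $\tilde P^*$ be the resulting laws, and let $F$ be the set of transcripts on which a violation occurs. Outside $F$, the modification changes neither law. For every event $E$,

$$P^*(E)-P(E)\le P^*(F)+\tilde P^*(E\setminus F)-\tilde P(E\setminus F)\le p+C\Delta.\qquad\square$$

**Proof of Corollary 2.** Take $\theta=\max\{1,6\phi\delta\sqrt T/\nu\}$, with $\phi=1$ in case (a). This is bounded in both cases. Theorem 1 gives $\mathrm{KL}=\mathcal O(1)$ in case (a). In case (b) it gives $\sqrt{\mathrm{KL}}=\mathcal O(\Delta+\Delta^3/n^3)=o(\sqrt n)$. Data processing for the indicator of $E_n$ yields

$$P(E_n)\le\frac{\mathrm{KL}(P\,\|\,P^*)+\log2}{\log\big(1/P^*(E_n)\big)},$$

which tends to zero in both cases. $\square$

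**Proof of Theorem 2.** All $o(1)$ terms below are uniform over programs and schemes.

*Upper bounds.* For (a), use Theorem 1 with $\theta=6\phi_n\delta\sqrt T/\nu\to0$. The second term is $\mathcal O(\phi_n^2\Delta^3/\sqrt n)$, so $\mathrm{KL}\le(1+o(1))\Delta^2/4$.

For (b), keep $M$ exactly and use a fresh $Q(M)$ in each product. Condition on the transcript before a product with $W^\ell$. The matrix $M$ is then fixed, and it differs from the initial matrix by at most $\tau_\ell/\sqrt n$ in each entry. The answer is distributed as in a program with one update and one product.

Theorem 1 with $T=1$ therefore bounds its conditional divergence by $(1+o(1))\,\delta^2\tau_\ell^2/(4\nu^4)$. Summing by the chain rule over at most $T$ products per matrix gives $(1+o(1))\Delta^2/(4T)$.

*An inequality for every grid matrix.* Use one $n\times n$ matrix, initially zero, and one update $U$ with all entries equal to $u=\tau/\sqrt n$. Take $n$ large enough that $u\le\delta$ and $\gamma:=n^{-1/8}\le1/\sqrt3$. Let $x\in\{-1,1\}^n$ have independent entries of mean $\gamma$. Products with such vectors are $n^{-1/2}$-flat.

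Fix any matrix $W$ with entries in $\delta\mathbb Z$, and put $X=W-U$. Every $w\in\delta\mathbb Z$ satisfies $w(w-\delta)\ge0$, which rearranges to

$$X_{ij}^2\ge u(\delta-u)+(\delta-2u)X_{ij}.$$

If $s_i=\sum_jX_{ij}$, it follows that

$$\begin{aligned}\mathbf E\big[(Xx)_i^2\big]&=(1-\gamma^2)\sum_jX_{ij}^2+\gamma^2s_i^2\\&\ge(1-\gamma^2)\,nu(\delta-u)-\delta|s_i|+\gamma^2s_i^2\\&\ge(1-\gamma^2)\,nu(\delta-u)-\frac{\delta^2}{4\gamma^2}=(1-o(1))\,\delta\tau\sqrt n.\end{aligned}\tag{9}$$

*KL lower bound in (a).* After the update, the program makes $T$ products with the same random $x$. The scheme chooses $W$ independently of $x$. Put

$$G=\frac1{\nu\sqrt{nT}}\sum_{t=1}^T(y_t-Ux),\qquad\Lambda=\frac{T}{\nu^2n}\|Xx\|_2^2 .$$

Under $P^*$, $G$ is a standard Gaussian vector. In the low-precision run, given $W$ and $x$, it is a standard Gaussian vector shifted by a vector of squared norm $\Lambda$. By (9),

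$$\mathbf E[\Lambda\mid W]\ge(1-o(1))\Delta\sqrt n.\tag{10}$$

Apply the variational inequality $\mathrm{KL}(P\|P^*)\ge\mathbf E_P[f]-\log\mathbf E_{P^*}[e^f]$ to $f=\beta(\|G\|_2^2-n)$, with $\beta=\Delta/(2\sqrt n)$. We have

$$\log\mathbf E_{P^*}[e^f]=-\tfrac n2\log(1-2\beta)-n\beta=\Delta^2/4+o(1),$$

while (10) gives $\mathbf E_P[f]\ge\Delta^2/2-o(1)$. Hence $\mathrm{KL}\ge\Delta^2/4-o(1)$.

*Total variation lower bound.* The variables $x_j-\gamma$ have kurtosis $(1+3\gamma^2)/(1-\gamma^2)\le3$. Any linear combination of them therefore has $L^4$ norm at most $3^{1/4}$ times its $L^2$ norm. Separating the mean from the centered part gives, for fixed $W$,

$$\|(Xx)_i\|_{L^4}^2\le(1+\sqrt3)\,\mathbf E\big[(Xx)_i^2\big].$$

By Minkowski's inequality, $\mathbf E[\Lambda^2\mid W]\le9\,\mathbf E[\Lambda\mid W]^2$. The Paley–Zygmund inequality and (10) then show that $\Lambda\ge\Lambda_0$ with probability at least $1/36$, for a deterministic $\Lambda_0=(1-o(1))\Delta\sqrt n/2$.

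Given $\Lambda$, the statistic $\|G\|_2^2$ has the noncentral $\chi^2_n$ law with noncentrality $\Lambda$, which is stochastically increasing in $\Lambda$. At $\Lambda=\Lambda_0$, the variable $(\|G\|_2^2-n)/\sqrt{2n}$ converges in law to $\mathcal N(\Delta/\sqrt8,1)$. Let $\Phi$ be the standard normal distribution function. The event $\{\|G\|_2^2>n\}$ gives

$$\mathrm{TV}(P,P^*)\ge\tfrac1{36}\big(\Phi(\Delta/\sqrt8)-\tfrac12\big)-o(1),$$

and the main term is at least $c\min\{1,\Delta\}$.

*Lower bound in (b).* Use an independent copy $x_t$ of $x$ for each product, and put $G_t=(y_t-Ux_t)/(\nu\sqrt n)$. Under $P^*$, the $G_t$ are independent standard Gaussian vectors. Under any re-rounding scheme, the matrix used in product $t$ is independent of $x_t$. So (9) gives

$$\mathbf E_P\big[\|G_t\|_2^2\big]-n\ge(1-o(1))\,\Delta\sqrt n/T.$$

Apply the variational inequality to $f=\beta\sum_t(\|G_t\|_2^2-n)$ with $\beta=\Delta/(2T\sqrt n)$. This yields

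$$\mathrm{KL}(P\,\|\,P^*)\ge\frac{\Delta^2}{2T}-\frac{\Delta^2}{4T}-o(1)=\frac{\Delta^2}{4T}-o(1).\qquad\square$$
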